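# The cost of derivative-free restoration from the infeasibility measure alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth problems with $m$ uniformly regular equality constraints, $d$ degrees of freedom, no bounds and a feasible starting point. An evaluation returns only the objective value and the Euclidean norm of the constraint vector. We give an Inexact Restoration method that finds an $\varepsilon$-KKT point with
$$O\big(d\,\varepsilon^{-2}+m\min\{\sqrt d\,\varepsilon^{-3/2},\ \varepsilon^{-2}\}\big)$$
evaluations after a randomized initialization, and that tolerates polynomially small evaluation errors. We prove that no randomized method can improve the second term, provided that $d$ is at least logarithmic in $m/\varepsilon$ and that evaluation errors exponentially small in $m/d$ are allowed. For exact values, with $d$ and $m$ at least logarithmic, we prove the lower bound $\Omega(m\varepsilon^{-3/2})$. In these regimes, when there are many constraints, reducing them to an infeasibility measure has a polynomial cost that no reuse of information can remove.

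## 1. Introduction

We consider the problem
$$\min f(x)\quad\text{subject to}\quad C(x)=0, \tag{1}$$
where $f:\mathbb R^n\to\mathbb R$ and $C:\mathbb R^n\to\mathbb R^m$ are smooth and no derivatives are available. The number of degrees of freedom is $d=n-m\ge1$, and infeasibility is measured by $h(x)=\|C(x)\|$.

Inexact Restoration (IR) methods [1] alternate between reducing $h$ and reducing $f$ along an approximate tangent space. Bueno, Friedlander, Martínez and Sobral [2] removed the need for derivatives of $f$. Arouxét, Echebest and Pilotta [3] also removed the need for derivatives of $C$. Their restoration phase passes the scalar function $h^2$ to a solver such as BOBYQA. In their experiments COBYLA, which models each constraint separately, generally needed fewer constraint evaluations. They suggested that the cause was the rebuilding of the model of $h^2$ at every restoration.

This raises a question that also concerns filter and merit-function direct searches [4,5]. How many evaluations are needed if the constraints are seen only through $h$, and all past information is reused in the best possible way?

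The table gives our answer for problems with many constraints, under the hypotheses of Corollary 1 and for $m\ge d/\varepsilon$.

| An evaluation returns | $d\le1/\varepsilon$ | $d>1/\varepsilon$ |
|---|---|---|
| $f$ and $h$ | $\Theta(m\sqrt d\,\varepsilon^{-3/2})$ | $\Theta(m\varepsilon^{-2})$ |
| $f$ and the vector $C$ | $O(m\varepsilon^{-1})$ | $O(m\varepsilon^{-1})$ |

The first row is the contribution of this paper, and the second is an elementary benchmark. Rebuilding a linear model in each of $\varepsilon^{-2}$ iterations costs about $m\varepsilon^{-2}$. Thus reuse gives a polynomial gain when $d\ll1/\varepsilon$, and only a constant factor beyond that threshold. The method of [3] mixes the two rows, since it builds its tangent space from the components of $C$.

Complexity bounds are known for IR with derivatives [6] and for quadratic penalty methods [7]. Zeroth-order SQP in random subspaces is analyzed in [8]. Lower bounds for unconstrained stationarity appear in [9–13]. To our knowledge, neither bound in the first row was known.

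Several ingredients are borrowed. The algorithm reuses derivative information in the spirit of Shamanskii [14], and its analysis uses Fletcher's merit function [15]. Its gradient error is a product of two errors, as in adjoint error correction [16]. The lower bound hides a descending path, following [9,10]. Recursively refined random paths are used for fixed-dimensional lower bounds in [17]. The additional device here is to make each turn of the path visible only near the feasible set.

Section 2 states the results. Section 3 introduces the algorithm, and Section 4 analyzes it. Section 5 proves the lower bound. Conclusions are given in Section 6.

**Notation.** Norms are Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. $B(p,r)$ is a closed ball and $e_i$ is a coordinate vector. We write $J=C'$ and $\operatorname{orth}(Y)=Y(Y^TY)^{-1/2}$.

## 2. Evaluation model and main results

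Fix $K\ge2$. We assume the following on $\mathbb R^n$.

**(A1)** $\nabla f$ is $K$-Lipschitz, $\|\nabla f\|\le K$, and $f(0)-\inf f\le K$.

**(A2)** $J$ is $K$-Lipschitz, and its $m$ singular values lie in $[1/K,K]$.

**(A3)** $C(0)=0$.

Let $P(x)$ be the orthogonal projector onto $\ker J(x)$, and put
$$\lambda=-(JJ^T)^{-1}J\nabla f,\qquad g=P\nabla f=\nabla f+J^T\lambda .$$
The function $\lambda$ is bounded and Lipschitz. We call $x$ an *$\varepsilon$-KKT point* if $h(x)\le\varepsilon$ and $\|g(x)\|\le\varepsilon$.

**Definition 1.** A *scalar evaluation with error $\delta\in[0,1]$* returns two numbers that are within $\delta$ of $f(x)$ and $h(x)$, respectively. A *method* chooses its evaluation points and its output by arbitrary measurable, adaptive, randomized rules. It must output an $\varepsilon$-KKT point with probability at least $2/3$, for every problem satisfying (A1)–(A3) and every admissible evaluation error.

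**Theorem 1.** There is $c=c(K)>0$ with the following property. If $0<\varepsilon\le1$ and $\delta\le(c\varepsilon/n)^{17}$, then with probability at least $2/3$ Algorithm 1 finds an $\varepsilon$-KKT point using
$$O\big(d\varepsilon^{-2}+n\sqrt d\,\varepsilon^{-3/2}+nd\log n\big)\ \text{ if } d\varepsilon\le1,\qquad O(n\varepsilon^{-2})\ \text{ if } d\varepsilon>1$$
scalar evaluations. The implied constants depend only on $K$.

**Theorem 2.** There is an absolute constant $\kappa$ with the following property. Let $\varepsilon\le1/\kappa$ and $\min\{d,m\}\ge\kappa\log(n/\varepsilon)$. Let $s$ be an integer with $1\le s\le\min\{d/2,1/\varepsilon\}$. If $s>1$, assume also that $\delta>0$ and $s\log(s/\delta)\le m/\kappa$. Then every method needs, in the worst case, at least
$$\kappa^{-1}m\sqrt s\,\varepsilon^{-3/2}$$
scalar evaluations. The case $s=1$ includes exact values.

**Corollary 1.** Suppose that $\varepsilon\le1/\kappa$, $d\ge\kappa\log(n/\varepsilon)$, $m\ge\max\{d,\sqrt{d/\varepsilon}\}$, and
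$$d\,e^{-m/(\kappa d)}\le\delta\le(c\varepsilon/n)^{17}.$$
Then the optimal worst-case number of scalar evaluations is
$$\Theta\big(m\min\{\sqrt d\,\varepsilon^{-3/2},\ \varepsilon^{-2}\}\big).$$

**Proof.** For the lower bound take $s=\lfloor\min\{d/2,1/\varepsilon\}\rfloor$ in Theorem 2. For the upper bound note that $n\le2m$. If $d\varepsilon\le1$, then $\log n\le d\le1/\varepsilon$, so the middle term in Theorem 1 dominates. ∎

The interval for $\delta$ is nonempty once $m$ exceeds a constant multiple of $d\log(n/\varepsilon)$.

## 3. Inexact Restoration from the infeasibility measure

### 3.1. Basic results

Put
$$\ell=c\varepsilon,\qquad \eta=(\ell/n)^4,\qquad \alpha=K^{-5},\qquad H=h^2/2 .$$
Until the final counts of evaluations, implied constants depend on $K$ but not on $c$. The small constant $c$ is chosen last.

Where $h=O(1)$, a forward difference with step $(\ell/n)^{17/2}$ approximates a directional derivative of $f$ or $H$ with error $O(\eta^2/\sqrt n)$. Hence any $k$ orthonormal components of either gradient cost $O(k)$ evaluations and have joint error $O(\eta^2)$. Gradients in the algorithm are always computed this way.

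Define $D(x,0)=0$ and, for $v\ne0$,
$$D(x,v)=\frac{\|v\|}{\eta}\Big[\nabla H\Big(x+\eta\frac v{\|v\|}\Big)-\nabla H(x)\Big].$$
Since $\nabla H=J^TC$, the computed value satisfies
$$D(x,v)=J^TJv+O\big((h+\eta)\|v\|\big). \tag{2}$$
We apply $D$ to a matrix column by column.

The algorithm maintains a point $x$, a vector $v\in\mathbb R^n$, and an $n\times d$ matrix $Z$ with orthonormal columns. The range of $Z$ approximates the tangent space. The multiplier $\lambda$ cannot be observed, so it is represented by $v$ through $Jv\approx\lambda$. Write $\Delta=Jv-\lambda$. We use three corrections:
$$\begin{aligned}
\text{(R)}\quad&x^+=x-\alpha\nabla H(x),\\
\text{(M)}\quad&v^+=v-\alpha D\big(x,\nabla f(x)+D(x,v)\big),\\
\text{(T)}\quad&Z^+=\operatorname{orth}\big(Z-\alpha D(x,Z)\big).
\end{aligned}$$
Corrections (R) and (M) cost $O(n)$ evaluations, and (T) costs $O(nd)$.

**Lemma 1.** There is $\vartheta=\vartheta(K)<1$ such that the following hold when $h(x)\le1$.

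(i) $h(x^+)\le\vartheta h+O(\eta)$, $\ \|x^+-x\|=O(h+\eta)$, and $g^T(x^+-x)=O(\eta)$.

(ii) With $\omega=(h+\eta)(1+\|v\|)$, we have $\|\Delta^+\|\le\vartheta\|\Delta\|+O(\omega)$ and $\|v^+-v\|=O(\|\Delta\|+\omega)$.

(iii) If $\|JZ\|+\sqrt d\,(h+\eta)$ is below a suitable constant, then $\|JZ^+\|\le\vartheta\|JZ\|+O(\sqrt d\,(h+\eta))$.

**Proof.** (i) Taylor's formula gives
$$h(x^+)\le(1-\alpha K^{-2})h+\tfrac12\alpha^2K^3h^2+O(\eta)\le(1-\tfrac12\alpha K^{-2})h+O(\eta).$$
The other claims follow from $\nabla H=J^TC$ and $Jg=0$.

(ii) We have $\nabla f+J^TJv=g+J^T\Delta$. By (2), $v^+-v=-\alpha J^TJJ^T\Delta+O(\omega)$. Therefore $\Delta^+=(I-\alpha(JJ^T)^2)\Delta+O(\omega)$.

(iii) Let $Y=Z-\alpha D(x,Z)$. Then $JY=(I-\alpha JJ^T)JZ+O(\sqrt d\,(h+\eta))$. Also $\|Y-Z\|=O(\|JZ\|+\sqrt d\,(h+\eta))$, so orthonormalization multiplies the bound by a factor as close to one as we wish. ∎

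**Lemma 2.** With $O(nd\log(n/\ell))$ evaluations one obtains, with probability at least $2/3$, an orthonormal $Z$ such that $\|J(0)Z\|=O(\ell)$.

**Proof.** Let $Y_0$ be a standard Gaussian $n\times d$ matrix. The distance from each column of $P(0)Y_0$ to the span of the others is the absolute value of a standard Gaussian variable. The least singular value is at least $d^{-1/2}$ times the least of these distances. Thus, with probability at least $0.8$,
$$\sigma_{\min}(P(0)Y_0)\ge d^{-3/2}/10\quad\text{and}\quad\|Y_0\|_F\le4n .$$
Starting from $Y_0$, apply $Y\leftarrow Y-\alpha D(0,Y)$ a sufficiently large multiple of $\log(n/\ell)$ times. The powers of the nonexpansive matrix $I-\alpha J^TJ$ converge geometrically to $P(0)$. By (2) and $h(0)=0$, the result is $P(0)Y_0+O(\eta n\log(n/\ell))$. This error is $O(\ell^3n^{-2})$, so $Z=\operatorname{orth}(Y)$ has the required property. ∎

### 3.2. The algorithm

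To *restart* $v$ means to set $v=0$ and apply (M) $\lceil\log(1/\ell)/(1-\vartheta)\rceil$ times. The constant $V=V(K)$ is specified in Lemma 3.

**Algorithm 1.**

*Step 0: Initialization.* Set $x=0$ and restart $v$. If $d\varepsilon\le1$, set $N=\lceil(d\ell)^{-1/2}\rceil$ and compute $Z$ by Lemma 2. Otherwise set $N=1$ and use $Z=I_n$ throughout.

For $k=0,1,2,\dots$ perform the following steps.

*Step I: Restoration phase.* If $N$ divides $k$, apply (R) once and then (M) once. If now $\|v\|>V$, restart $v$.

*Step II: Tangent space.* If $d\varepsilon\le1$ and $dN$ divides $k$, apply (T) once.

*Step III: Optimization phase.* Using differences along the columns of $Z$ only, compute
$$q=Z^T\big(\nabla f(x)+D(x,v)\big).$$
If $\|q\|\le\varepsilon/4$, return $x$. Otherwise set $x\leftarrow x-\ell Zq/\|q\|$.

**Remark 1.** For large $N$, neither $Z$ nor $v$ is kept accurate to order $\varepsilon$. Their errors are $O(1/N)$ and $O(N\ell)$, but only the product of these errors enters $q$.

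## 4. Complexity results of the algorithm

We assume from now on that the initialization succeeds.

### 4.1. Control of feasibility and of the models

**Lemma 3.** For suitable $V$ and small $c$, every execution of Step III has
$$\|JZ\|=O(1/N),\qquad h=O(\ell),\qquad\|\Delta\|=O(N\ell),\qquad\|v\|\le V .$$
Successive restarts are $\Omega(1/\ell)$ iterations apart.

**Proof.** We use induction over the operations of the algorithm. The constants are determined in the order listed.

The first bound is trivial if $d\varepsilon>1$. Otherwise $N\ge c^{-1/2}$ and $1\le d\ell N^2\le4$. By the induction hypothesis on $h$, and for $c$ small, each (R) moves $x$ by at most $N\ell$, and $\sqrt d\,(h+\eta)\le1/N$. Between two applications of (T), the point therefore moves by at most $2dN\ell\le8/N$. The values $b_i$ of $\|JZ\|$ after these applications satisfy
$$b_{i+1}\le\vartheta b_i+O(1/N),$$
with a constant that does not involve the induction constants. Together with Lemma 2, this proves the first bound.

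Each Step III raises $h$ by at most $\ell\|JZ\|+K\ell^2/2$. Since $N\ell\le1$, the increase over $N$ iterations is $O(\ell)$. Lemma 1(i) gives $h=O(\ell)$.

Consider a restart. As long as $\|v\|\le V$, after $i$ corrections we have $\|\Delta\|\le\vartheta^i\|\lambda\|+O(V\ell)$. Summing the increments of $v$ gives
$$\|v\|\le V_0+O\big(V\ell\log(1/\ell)\big),$$
where $V_0$ depends only on $K$. Take $V=V_0+2$. For small $c$, the restart ends with $\|v\|\le V-1$ and $\|\Delta\|=O(\ell)$.

Between two regular applications of (M), the point moves by $O(N\ell)$. Hence $\Delta$ changes by $O(N\ell)$, and Lemma 1(ii) gives the third bound. Each regular application changes $v$ by $O(N\ell)$, so $\Omega(1/(N\ell))$ of them are needed to cause another restart. ∎

### 4.2. Convergence to optimality

**Proof of Theorem 1.** By (2) and Lemma 3,
$$q=Z^Tg+(JZ)^T\Delta+O(\ell)=Z^Tg+O(\ell). \tag{3}$$
We also have $\|Z^Tg\|\ge\|g\|/2$. This is clear for $Z=I_n$. In the other case $\|(I-P)Z\|\le K\|JZ\|\le1/2$, so $PZ$ maps onto $\ker J$ and its singular values are at least $1/2$. For small $c$, a returned point is therefore an $\varepsilon$-KKT point.

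Let $\Psi=f+\lambda^TC$. Since $\lambda$ is bounded and Lipschitz,
$$\Psi(x+p)-\Psi(x)=g(x)^Tp+O\big(\|p\|^2+h(x)\|p\|\big). \tag{4}$$
A correction (R) changes $\Psi$ by $O(\ell^2)$. By (3), the move in Step III lowers $\Psi$ by at least $\varepsilon\ell/4-O(\ell^2)$. Thus every nonfinal iteration lowers $\Psi$ by at least $\varepsilon\ell/8$. Along the iterates $\Psi\ge\inf f-O(1)$, so there are $O(\varepsilon^{-2})$ iterations.

There are $O(1/\varepsilon)$ restarts, with total cost $O(n\varepsilon^{-1}\log(2/\varepsilon))=O(n\varepsilon^{-3/2})$. If $d\varepsilon>1$, the remaining cost is $O(n)$ per iteration. If $d\varepsilon\le1$, its average per iteration is
$$O\Big(d+\frac nN+\frac{nd}{dN}\Big)=O\big(d+n\sqrt{d\varepsilon}\big).$$
In this case the initialization and the first correction (T) add $O(nd\log(2n/\varepsilon))$. Finally, $nd\log(2/\varepsilon)=O(n\sqrt d\,\varepsilon^{-3/2})$. ∎

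### 4.3. Comparison with componentwise evaluations

**Proposition 1.** Suppose that an evaluation returns $f(x)$ and the vector $C(x)$, with errors at most $(c\varepsilon/n)^{17}$. Then $O(d\varepsilon^{-2}+n\varepsilon^{-1})$ evaluations suffice.

**Proof.** Every $\lceil c_1/\ell\rceil$ iterations, compute a difference Jacobian $A$ with $n+1$ evaluations. Start with an orthonormal basis $Z$ of $\ker A$, and keep $v=0$. In every iteration, replace Steps I and II by the chord corrections
$$x\leftarrow x-A^\dagger C(x),\qquad Z\leftarrow\operatorname{orth}(Z-A^\dagger JZ).$$
These cost $O(d)$ evaluations.

While each iteration moves $x$ by at most $2\ell$, a small $c_1=c_1(K)$ ensures $\|I-JA^\dagger\|\le1/4$. The corrections then halve $h$ and $\|JZ\|$, up to $O(\eta)$. Induction gives $\|JZ\|=O(\ell)$ and $h=O(\ell^2)$, which confirms the bound on the moves. Thus (3) holds, and the restoration changes $\Psi$ by $O(\ell^2)$. The preceding proof again gives $O(\varepsilon^{-2})$ iterations. ∎

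## 5. Worst-case problems

We construct an objective whose only approximate stationary points lie at the end of a hidden path. To discover each turn, a method must reach the feasible set near that turn. On average this costs $\Omega(m)$ evaluations.

We first work at unit scale. All implied constants in this section are absolute. Write $u=(t,z)\in\mathbb R\times\mathbb R^{d-1}$ and $z=(\xi,\zeta)\in\mathbb R^s\times\mathbb R^{d-1-s}$.

Fix a smooth function $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, with $\chi'<0$ on $(1,2)$. Put
$$\nu(t,z)=\big(t^2+\|z\|^2\chi(2|t|/\|z\|)\big)^{1/2},\qquad \nu(t,0)=|t|.$$
This function is positively homogeneous, smooth away from $0$, and nondecreasing in $\|z\|$. It equals $|t|$ when $\|z\|\le|t|$. Moreover $\max\{|t|,\|u\|/3\}\le\nu\le\|u\|$, so Euler's identity gives $\|\nabla\nu\|\ge1/3$.

### 5.1. The hidden path

Let $\Lambda=10^5$, $w\ge5\Lambda$, and $\omega_l=1000^lw$. Take a rooted tree whose root has level $L$, and in which each node of level $l\ge1$ has $10^6$ children of level $l-1$. Number its nodes $j=0,\dots,M-1$ in depth-first preorder. Let $\pi(j)$ be the parent of $j$, with $\pi(0)=-1$. Put $w_j=\omega_l$ if $j$ has level $l$.

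Define $t_0=0$ and $t_{j+1}=t_j+\Lambda w_j$. Let $T_j=t_{j'}$, where $j'\le M$ is the first index after the subtree of $j$. For a node of level $l$,
$$T_j-t_j\le2\Lambda w\,10^{6l}=O(\omega_l^2). \tag{5}$$

Divide the leaves into $G=\lfloor10^{6L}/(3s)\rfloor$ consecutive *blocks* of $3s$ leaves, ignoring any remainder. Call the middle $s$ leaves of each block *marked*. For the $i$th marked leaf $j$ of a block, put $o_j=(we_i,0)$. For all other nodes put $o_j=0$.

Let the $\theta_j$ be independent uniform unit vectors in the $\zeta$-space. Define $z_0=0$ and
$$z_{j+1}=z_{\pi(j)+1}+100w_j\theta_j+o_j,\qquad p_j=(t_j,z_j).$$
Summing a geometric series shows that, if $j$ is a proper descendant of $i$, then
$$\|z_j-z_{i+1}\|\le0.102\,w_i,\qquad\|z_{j+1}-z_{i+1}\|\le0.102\,w_i. \tag{6}$$
In particular, $\|z_{j+1}-z_j\|\le204w_j$ for every $j$.

Fix a smooth convex function $\iota$ that vanishes on $(-\infty,5]$ and equals $\tau-6$ for $\tau\ge7$. Fix a smooth function $\sigma$ with $0\le\sigma'\le3$ that equals $3\tau$ on $[0,1/4]$ and $1$ on $[1/2,\infty)$. Set
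$$\sigma_j(t)=\sigma\Big(\frac{\iota(t-t_j)}{\Lambda w_j}\Big),\qquad c_j=z_j+\sigma_j\,(z_{j+1}-z_j),\qquad r_j=1+w_j\sigma_j .$$
Then
$$\|c_j'\|+4r_j'\le\tfrac1{100},\qquad r_j\asymp1+\min\{(t-t_j)_+,w_j\},\qquad\|c_j''\|+|r_j''|=O(1/r_j). \tag{7}$$
With $\rho_j=\|z-c_j(t)\|/r_j(t)$, define the tube
$$U_j=\{u:\ t_j-5\le t\le T_j+10w_j,\ \ \rho_j\le4\}.$$
It starts narrow at $p_j$ and widens in a random direction. For $t\ge t_j+6+\Lambda w_j/2$ it is a straight cylinder whose axis passes through $p_{j+1}$.

Put $\psi_j(u)=-t_j+\nu(u-p_j)$. On $U_j$ we have $\|z-z_i\|\le4+(t-t_i)_+/100$ for all $i\le j$. The following relations on $U_j$ are now direct consequences of the properties of $\nu$:
$$\begin{aligned}
\psi_i&=t-2t_i &&\text{if } i\le j,\ t\ge t_j+5,\\
\psi_{j+1}&=-t &&\text{if } t\le t_j+6+\Lambda w_j/2,\\
\psi_{j+1}&=t-2t_{j+1} &&\text{if } t\ge t_{j+1}+4w_j,\ \rho_j\le2,\\
r_j\le\psi_j-\psi_{j+1}&=O(r_j) &&\text{if } t\ge t_j+5,\ \rho_j\le2.
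\end{aligned} \tag{8}$$
For the last relation in the straight part, use $0\le\psi_{j+1}-\max\{-t,\,t-2t_{j+1}\}\le4w_j$.

Let $a_j(t)=\chi((t-T_j)/(5w_j))$, and start from $\Phi_0=\psi_0$. Define $\Phi_{j+1}=\Phi_j$ outside $U_j$, and on $U_j$ define
$$\Phi_{j+1}=\Phi_j-a_j\big[\chi(\rho_j/2)(\Phi_j-\psi_j)+\chi(\rho_j)(\psi_j-\psi_{j+1})\big]. \tag{9}$$
Finally, put $\Phi=\Phi_M$. At each point $\Phi$ is a convex combination of the $\psi_j$, so $\Phi\ge-t_M$.

**Lemma 4.** On $U_j$ we have $\Phi_j=\psi_j+E_j(t)$. The function $E_j$ is nondecreasing, vanishes for $t\le t_j+5$, and satisfies
$$E_j=O(r_j^2),\qquad E_j'=O(r_j),\qquad E_j''=O(1).$$

**Proof.** Let $u\in U_j$, and let $i<j$ satisfy $a_i(t)>0$. We claim that $\rho_i(u)<1$. Tube $i$ is straight at time $t$, because $t\ge t_{i+1}-5$.

If $i$ is an ancestor of $j$, the claim follows from (6). Otherwise $T_i=t_{j'}$ for some $j'\le j$, and the level of $j'$ is at least that of $i$. Hence $t_{j'+1}-5>T_i+10w_i>t$, which forces $j'=j$. Then (6) and (7) give
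$$\|z-z_{i+1}\|\le0.102w_i+4+0.1w_i<w_i .$$
This proves the claim. Consequently, on $U_j$,
$$\Phi_{i+1}=(1-a_i)\Phi_i+a_i\psi_{i+1}\qquad(i<j). \tag{10}$$

If $j$ is not the root, then $a_{\pi(j)}=1$ on $U_j$. Thus $E_j=0$ when $j$ is the root or a first child.

Otherwise let $k$ be the level of $j$. The only nodes between $\pi(j)$ and $j$ that contribute to (10) are those with $T_i=t_j$. They are $i_0=j-1,\ i_1=\pi(i_0),\dots,i_k$, where $i_l$ has level $l$. Put $i_{k+1}=\pi(j)$.

The function $a_{i_l}$ falls from $1$ to $0$ while $t-t_j\in[5\omega_l,10\omega_l]$, and these intervals are disjoint. Hence (8) and (10) give
$$E_j(t)=2\sum_{l=0}^k\big(1-a_{i_l}(t)\big)\big(t_{i_l+1}-t_{i_{l+1}+1}\big).$$
By (5), the last factor is nonnegative and $O(\omega_l^2)$. By (7), the $l$th term is nonzero only where $\omega_l=O(r_j)$. The sum is geometric, and at most one term varies at a time. The bounds follow. ∎

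**Lemma 5.** The function $\Phi$ is smooth away from $p_M$, and $\Phi=-t$ near each $p_j$ with $j<M$. Outside $B(p_M,1)$,
$$\|\nabla^2\Phi\|=O(1)\quad\text{and}\quad\|\nabla\Phi\|\ge c_0,$$
where $c_0>0$ is an absolute constant.

**Proof.** The correction in (9) vanishes for $t\le t_j-4$, and it is flat on the rest of the boundary of $U_j$. On $B(p_j,1)$ we have $\Phi_{j+1}=-t$, and later tubes do not meet this ball. The first two assertions follow by induction.

Outside all tubes $\Phi=\nu$, and both bounds hold. Otherwise let $j$ be the largest index with $u\in U_j$, so that $\Phi=\Phi_{j+1}$ near $u$. Then $\|u-p_{j+1}\|\ge1$, and we may assume that $\|u-p_j\|\ge1$. Thus $\psi_j$ and $\psi_{j+1}$ have bounded first and second derivatives at $u$.

By (7), the cutoffs in (9) have first derivatives $O(r_j^{-1})$ and second derivatives $O(r_j^{-2})$. Lemma 4 and (8) now give the Hessian bound.

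For the gradient write $\rho=\rho_j$. Let $\partial_1$ be the derivative along a curve $t\mapsto(t,c_j(t)+\rho\,r_j(t)e)$, where $\rho$ and the unit vector $e$ are fixed. Such a curve has speed at most $2$. Let $\partial_2$ be the derivative in the direction $(0,e)$.

Suppose first that $t\ge t_j+5$, and that either $\rho\ge2$ or $t\ge t_{j+1}+4w_j$. Then
$$\Phi=t-2t_j+\big(1-a_j\chi(\rho/2)\big)E_j-2\Lambda w_j\,a_j\chi(\rho).$$
Since $a_j$ is nonincreasing and $E_j$ is nonnegative and nondecreasing, $\partial_1\Phi\ge1$.

In all remaining cases,
$$\Phi=(1-\chi)\psi_j+\chi\psi_{j+1},\qquad\chi=\chi(\rho).$$
If $\rho\notin(1,2)$, the gradient has norm at least $1/3$. It remains to treat $1<\rho<2$.

*Case $|t-t_j|\le5$.* Put $\tau=t-t_j$. Then $\Phi+t_j=(1-\chi)\nu-\chi\tau$ is a fixed function of $(\tau,\rho)\in[-5,5]\times[1,2]$. Its $\rho$-derivative is
$$(1-\chi)\nu_\rho+|\chi'|(\nu+\tau).$$
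For $1<\rho<2$, this vanishes only where the nonnegative function $\nu+\tau$ is zero. There $\nu_\tau=-1$, so the $\tau$-derivative of $\Phi$ is $-1$. The closed rectangle thus contains no critical point, and compactness gives the bound.

*Case $t\ge t_j+5$.* For $\psi\in\{\psi_j,\psi_{j+1}\}$, the vector $\partial\psi=(\partial_1\psi,\partial_2\psi)$ is bounded, has norm at least $1/3$, and has a nonnegative second component. Indeed, $\psi=\pm t+\text{const}$ where the tube bends. In the straight part, $\psi$ depends only on $t$ and the distance to the axis. Moreover,
$$\partial\Phi=(1-\chi)\partial\psi_j+\chi\,\partial\psi_{j+1}+\Big(0,\ |\chi'|\frac{\psi_j-\psi_{j+1}}{r_j}\Big).$$
By (8), its norm is at least
$$\max\big\{|\chi'|,\ \|(1-\chi)\partial\psi_j+\chi\,\partial\psi_{j+1}\|\big\}.$$
The first quantity is small only when $\chi$ is close to $0$ or $1$, and then the second is at least $1/4$. ∎

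### 5.2. The constraints and the evaluations

The blocks $b=1,\dots,G$ occupy disjoint open time intervals $I_b$. Choose smooth functions $\beta_b:\mathbb R\to[0,1]$ that vanish outside $I_b$ and equal $1$ at $t_{j+1}$ for each marked leaf $j$ of the block. Because $s$ unmarked leaves lie on either side, we may require $|\beta_b^{(k)}|=O((sw)^{-k})$ for $k=1,2$.

Let the $W_b\in\mathbb R^{m\times s}$ be independent of each other and of the $\theta_j$. For $s>1$, their entries are independent $N(0,1/m)$ variables. For $s=1$, they are uniform unit vectors. Define
$$\gamma(u)=\frac{10}{w}\,\chi\Big(\frac{\|\xi\|}{sw}\Big)\sum_b\beta_b(t)W_b\xi,\qquad\Gamma(u,y)=y-\gamma(u),\quad y\in\mathbb R^m .$$
Let $\mathcal G$ be the event that all singular values of all $W_b$ lie in $[0.9,1.1]$. On $\mathcal G$,
$$\|\gamma'\|=O(1/w),\qquad\|\gamma''\|=O\big(1/(sw^2)\big). \tag{11}$$
If $j$ is the $i$th marked leaf of block $b$, we call $p_{j+1}$ the $i$th *marked point* of that block. It satisfies
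$$\gamma(p_{j+1})=10\,W_be_i. \tag{12}$$

We now flatten the objective near each turn, except close to the feasible set:
$$F(u,y)=\Phi(u)-\sum_{j=0}^M\chi\Big(\frac{\|u-p_j\|}{\Lambda}\Big)\,\varphi_j\cdot\big(\Phi(u)+t_j\big). \tag{13}$$
Here $\varphi_j=1-\chi(\|\Gamma\|)$ for $j<M$, and $\varphi_M=1$.

The balls $B(p_j,2\Lambda)$ are disjoint. On each of them $\Phi+t_j$ and $\nabla\Phi$ are bounded. For $j<M$ this follows from Lemma 5, and on the last ball $\Phi=\psi_M$. Hence, on $\mathcal G$, the function $F$ is smooth with
$$\|\nabla^2F\|=O(1),\qquad F(0)=0,\qquad F\ge-t_M .$$
Over the tubes and balls $F-\inf F=O(t_M)$, so the Hessian bound gives $\|\nabla F\|=O(\sqrt{t_M})$. Elsewhere $F=\nu$.

We rescale as follows:
$$\mu=\kappa_1\varepsilon,\qquad w=\frac{\kappa_2}{\sqrt{s\varepsilon}},\qquad f(x)=\frac{\mu^2}{\kappa_0}F(x/\mu),\qquad C(x)=\mu\,\Gamma(x/\mu).$$
Let $L$ be the largest integer with $w10^{6L}\le\mu^{-2}$. The large absolute constants $\kappa_0,\kappa_1,\kappa_2$ are chosen in this order, and $\kappa$ is chosen after them. For $\varepsilon\le1/\kappa$,
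$$t_M=O(\mu^{-2}),\qquad M=O(\varepsilon^{-2}),\qquad sG\asymp\sqrt s\,\varepsilon^{-3/2}. \tag{14}$$

**Lemma 6.** On $\mathcal G$, the problem satisfies (A1)–(A3) with $K=2$. Every $\varepsilon$-KKT point $\mu(u,y)$ has $u\in B(p_M,2\Lambda)$.

**Proof.** The bounds on $F$ give (A1) for large $\kappa_0$. Since $w\ge\kappa_2$ and $sw^2=\kappa_2^2/\varepsilon$, (11) gives $\|\gamma'\|\le1$ and (A2). Also $\Gamma(0)=0$.

Suppose that $h\le\varepsilon$ and $u\notin B(p_M,2\Lambda)$. Then $\|\Gamma\|<1$, so $F=\Phi$ nearby. The tangent space is the graph of $\gamma'(u)$. Therefore
$$\|g\|\ge\frac{\mu c_0}{\sqrt2\,\kappa_0}>\varepsilon$$
for large $\kappa_1$. ∎

From now on we describe evaluations at unit scale. If $t\in I_b$, then $\gamma(u)=W_b\hat\xi$, where $\hat\xi$ is a deterministic function of $u$ and $\|\hat\xi\|\le20s$. In place of $\|\Gamma\|$ we return
$$\tilde h=\big(\|y\|^2-2y^TW_b\hat\xi+\hat\xi^TS_b\hat\xi\big)_+^{1/2}. \tag{15}$$
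Outside the intervals $I_b$ we return $\tilde h=\|y\|$. In place of $F$ we return $\tilde F$, which is (13) with $\tilde h$ substituted for $\|\Gamma\|$.

For $s=1$ take $S_b=1$, so that both answers are exact. For $s>1$ let $S_b$ be $W_b^TW_b$ with its entries rounded to multiples of $\delta'=c_2\delta^2/s^3$. Then
$$\big|\tilde h-\|\Gamma\|\big|\le20\sqrt{s^3\delta'} .$$
For a small absolute constant $c_2$, both errors are at most $\delta$, before and after rescaling.

### 5.3. Counting evaluations

Fix the random seed of a method, and count its output as a final query. Suppose that it makes at most $Q\le m\varepsilon^{-2}$ queries. We say that a query $(u,y)$ *opens* $p_j$ if $\|u-p_j\|\le\Lambda$ and $\tilde h<2$.

**Lemma 7.** With probability at least $0.9$, the following implication holds: if the last query has $u\in B(p_M,2\Lambda)$, then all of $p_0,\dots,p_{M-1}$ have been opened.

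**Proof.** Put $U_i^*=U_i\setminus B(p_i,\Lambda)$, and note that $B(p_{i+1},2\Lambda)\subset U_i^*$. On $U_i^*$ we have $w_i\sigma_i\ge1$, so
$$\|z-c_i(t)\|\le8w_i\sigma_i(t).$$
For fixed $u$ and $\theta_0,\dots,\theta_{i-1}$, this confines $\theta_i$ to a ball of radius $0.08$, and hence to a cap $\{\theta^Te\ge0.98\}$. A cap $\{\theta^Te\ge a\}$ of the unit sphere in $\mathbb R^k$ has measure at most $\exp(-ka^2/2)$ [18]. Since $d-1-s\ge d/3$, the probability that $u\in U_i^*$ is at most $e^{-d/8}$.

Consider an auxiliary run with a counter $j$, initially $0$. When a query opens $p_j$ and $j<M$, first increase $j$ by one. Answer each query with $\tilde h$ and $\tilde F_j$. Here $\tilde F_j$ is defined as $\tilde F$, but with $\Phi_j$ in place of $\Phi$ and with the sum in (13) stopped at $j$.

These answers do not involve $\theta_j,\theta_{j+1},\dots$. More precisely, fix the $W_b$ and a query number. The event that the updated counter is at most $i$, and on this event the query itself, are determined by $\theta_0,\dots,\theta_{i-1}$. Hence, except with probability $QMe^{-d/8}\le0.1$, no query lies in a set $U_i^*$ with $i$ at least the updated counter.

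On this event the auxiliary answers agree with the true ones. To see this, let the updated counter be $j<M$. The query avoids $B(p_i,2\Lambda)$ and $U_i$ for all $i>j$. If it lies outside $B(p_j,\Lambda)$, it also avoids $U_j$, so $\Phi=\Phi_j$ there. If it lies inside that ball, it did not open $p_j$. Then $\tilde h\ge2$, and both answers equal $-t_j$.

The two runs therefore coincide. Since $B(p_M,2\Lambda)\subset U_{M-1}^*$, a last query in this ball forces the counter to equal $M$. ∎

Put $k=\lfloor ms/100\rfloor$. Call block $b$ *cheap* if $\mathcal G$ holds and all its marked points are opened within the first $k$ queries that have $t\in I_b$.

**Lemma 8.** Each block is cheap with probability at most $1/20$.

**Proof.** Fix all random data except $W=W_b$. Fix also a possible value $S$ of $S_b$, and run the method with this $S$ in (15). The answers then depend on $W$ only through the linear measurements $y^TW\hat\xi$.

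Record this measurement for each of the first $k$ queries with $t\in I_b$. If the query is within $\Lambda$ of the $i$th marked point, record $y^TWe_i$ as well. Let $\Pi$ be the orthogonal projector in $\mathbb R^{m\times s}$ onto the span of these at most $2k$ measurement matrices.

The law of $W$ is rotation invariant in $\mathbb R^{m\times s}$. Its coordinates in an adaptively chosen orthonormal sequence therefore have the same joint law as its coordinates in a fixed one. For $s>1$, it follows that $m\|\Pi W\|_F^2$ is dominated by a chi-square variable $X$ with $2k$ degrees of freedom. As $\mathbb E\,e^{X/4}=2^k$,
$$\Pr\big(\|\Pi W\|_F^2\ge s/2\big)\le2^ke^{-ms/8}. \tag{16}$$
For $s=1$ we have $\mathbb E\|\Pi W\|_F^2\le2k/m$, so the same event has probability at most $1/25$.

Suppose that the block is cheap and $S_b=S$, so that this run is the true one. Let $(u_i,y_i)$ be a query that opens the $i$th marked point. Then $\|\Gamma(u_i,y_i)\|\le3$. For large $\kappa_2$, (11) and (12) give $\|y_i-10We_i\|\le4$. Writing $\hat y_i=y_i/\|y_i\|$, we obtain
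$$(\hat y_i^TWe_i)^2\ge0.9^2-0.4^2>\tfrac12 .$$
The matrices $\hat y_ie_i^T$ are orthonormal and lie in the range of $\Pi$. Hence $\|\Pi W\|_F^2\ge s/2$. This settles the case $s=1$.

For $s>1$, the matrix $S_b$ takes at most $(5/\delta')^{s^2}$ values on $\mathcal G$. The hypothesis $s\log(s/\delta)\le m/\kappa$ makes this number at most $e^{ms/100}$. Summing (16) over these values gives at most $e^{-ms/10}\le1/20$. ∎

**Proof of Theorem 2.** For $s=1$ the event $\mathcal G$ is certain. For $s>1$, the singular values of each $W_b$ lie within $\sqrt{s/m}+a$ of $1$, except with probability $2e^{-ma^2/2}$ [19]. We have $s\le m/400$. Taking $a=0.05$ gives
$$\Pr(\mathcal G)\ge1-2Ge^{-m/800}\ge0.9 .$$

Suppose that a method uses at most $Q\le kG/2$ queries. Outside $\mathcal G$, we stop it after that many queries.

If it opens all marked points and $\mathcal G$ holds, at least half of the blocks are cheap. By Lemma 8 and Markov's inequality, this has probability at most $0.1$. By Lemmas 6 and 7, the probability that $\mathcal G$ holds and the output is an $\varepsilon$-KKT point is therefore at most $0.2$.

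This holds for every seed, and hence on average. Definition 1, however, requires probability at least $\frac23\Pr(\mathcal G)\ge0.6$. Consequently $Q>kG/2$. By (14),
$$kG/2=\Omega(msG)=\Omega\big(m\sqrt s\,\varepsilon^{-3/2}\big).$$
Subtracting the query that represents the output proves the theorem. ∎

## 6. Conclusions

In the regime of Corollary 1, we have determined up to constants the cost of equality-constrained optimization from values of $f$ and $h$. An Inexact Restoration scheme attains it by updating the iterate, the multiplier and the tangent space on three time scales. When also $m\ge d/\varepsilon$, observing the individual constraints saves a factor of order at least $\min\{\sqrt{d/\varepsilon},1/\varepsilon\}$. These are worst-case statements, and we make no claim about performance on small test problems.

Three questions remain open:

- With exact values, a factor $\sqrt{\min\{d,1/\varepsilon\}}$ separates our bounds.
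- The lower bound does not cover $d$ below a multiple of $\log(n/\varepsilon)$.
- The algorithm does not handle active bounds, which the formulation in [3] allows.
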